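# User-Level Private Convex Optimization under Arbitrary Distribution Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex optimization under user-level differential privacy (DP) when data arrive over time. Each of $n$ users supplies one sample in each of $m$ rounds, the distribution may change arbitrarily between rounds, and a model is published in every round. With i.i.d. data and one published model, the optimal error due to privacy is $\sqrt d/(\varepsilon n\sqrt m)$. We show that this rate survives drift and continual release. For smooth losses, our polynomial-time algorithm has average regret
$$\widetilde O\Big(\frac1{\sqrt m}+\frac{\sqrt d}{\varepsilon n\sqrt m}\Big)$$
plus a term of order $1/m$, and both leading terms are optimal. For non-smooth losses, we obtain the same bound with $d$ in place of $\sqrt d$ and no extra term. Thus $\widetilde O(d/\varepsilon)$ users suffice to match non-private regret up to logarithms, for any horizon. Both guarantees require only $\widetilde O(1/\varepsilon)$ users.

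## 1 Introduction

User-level DP protects everything that a person contributes to a data set. A central finding is that more data per person improves accuracy, even though there is more to protect. In stochastic convex optimization (SCO) in dimension $d$, with $n$ users holding $m$ i.i.d. samples each, the optimal excess risk is
$$\widetilde\Theta\Big(\frac1{\sqrt{nm}}+\frac{\sqrt d}{\varepsilon n\sqrt m}\Big).\tag{1}$$
This was established in [LSA+21, BS23, AL24]. Lowy, Liu and Asi [LLA24] gave faster algorithms, and later work treats other geometries [GKLM25] and heavy tails [Low26].

A person's $m$ samples are usually collected over months or years. During that time the distribution changes, and the current model is in use. One ingredient of [LLA24] suggests that this might be harmless. Their Lemma 2.3 shows that two runs of online SGD on independent data remain close. They apply it to one averaged iterate, but its proof controls the whole trajectory and works with a different distribution at every step.

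This leads to the following problem. Unknown distributions $P_1,\dots,P_m$ are fixed in advance. In round $t$, the learner publishes $x_t\in\mathcal X$, and then each user $i$ supplies an independent sample $z_{i,t}\sim P_t$. The entire sequence $(x_1,\dots,x_m)$ must be user-level DP. Writing $F_t(x)=\mathbb E_{z\sim P_t}f(x,z)$, we measure the *average regret*
$$\mathrm{Reg}=\frac1m\Big(\sum_{t=1}^m\mathbb EF_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^mF_t(x)\Big).$$

We know of no earlier treatment of this problem. Continual mean estimation with user-level DP has been studied for i.i.d. data [GRST24]. Replicable online learning [ABB24] uses the same model of drift with a different stability requirement.

Existing tools fall short of (1). Noisy online gradient descent has privacy error $\sqrt d/(\varepsilon n)$, which does not decrease with $m$. Private online learning mostly protects a single round [KMS+21, AFKT23, AKST23, AKLT24]. Even if a user could be protected at the favorable per-round parameter $\varepsilon'=\varepsilon n/\sqrt m$, those results would give privacy errors decaying no faster than $m^{-1/3}$.

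> **Question 1.** Does the privacy error still decay like $1/(\varepsilon n\sqrt m)$ when the distribution drifts and every iterate is published?

**Contribution 1.** It does, for all convex Lipschitz losses. Theorem 4.1 gives average regret $\widetilde O(1/\sqrt m+d/(\varepsilon n\sqrt m))$. Under drift, the first term is unavoidable even without privacy.

The second term exceeds the privacy term in (1) by a factor of $\sqrt d$.

> **Question 2.** Can the privacy error match the i.i.d. rate in the dimension as well?

**Contribution 2.** For $\beta$-smooth losses it can, up to a term of order $1/m$ (Theorem 3.1). With the lower bound of Theorem 3.2, this determines the minimax regret up to logarithms whenever $m\ge\beta^2d^5/(\varepsilon n)^2$. We do not close the $\sqrt d$ gap for non-smooth losses or for all shorter horizons.

| Method | Allows drift | Error due to privacy |
|---|---|---|
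| [AL24, LLA24] | no | $\sqrt d/(\varepsilon n\sqrt m)$ |
| Noisy online gradient descent | yes | $\sqrt d/(\varepsilon n)$ |
| [KMS+21] at $\varepsilon'$ | yes | $d^{1/4}/((\varepsilon n)^{1/2}m^{1/4})$ |
| [AKLT24] at $\varepsilon'$ | yes | $\sqrt d/((\varepsilon n)^{2/3}m^{1/3})$ |
| **Theorem 4.1** | yes | $d/(\varepsilon n\sqrt m)$ |
| **Theorem 3.1** (smooth) | yes | $\sqrt d/(\varepsilon n\sqrt m)+\beta d^3/(\varepsilon^2n^2m)$ |

*Table 1. Logarithms are omitted. The rows marked $\varepsilon'$ are hypothetical conversions, which those papers do not claim.*

### 1.1 Techniques

Continuous exponential weights achieves low regret by sampling from a Gibbs distribution of the past losses. Every sample leaks information about all earlier data. Lazy algorithms [AFKT23, AKST23, AKLT24] reduce the number of samples, but it remains polynomial in $m$. We use three ideas.

**Resampling earns negative regret.** We draw logarithmically many Gibbs samples, called *particles*, and privately hedge among them until their cumulative losses separate. At that moment, the best particle has beaten the Gibbs potential by a definite margin (Lemma 3.5). After $\widetilde O(d)$ such stages, the accumulated margin pays for a restart with twice the regularization. The privacy costs of successive restarts then decay geometrically.

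**Repeated sampling is cheap at the user level.** For smooth convex losses, a typical user's *summed* gradient has almost the same sampling error at all near-minimizers of the cumulative loss. We therefore release a noisy gradient at one anchor point, and run Langevin dynamics using only gradient differences. The resulting perturbed Gibbs distribution remains log-concave after averaging over the anchor noise (Lemma 3.4).

**Exchangeability handles adaptivity.** We remove outlier users as in [TCK+22, AL24, LLA24]. Without this filter, the learner is unchanged when samples are permuted among users within a round. This implies that all its adaptive queries are concentrated across users, so the filter is inactive with high probability.

Several components come from earlier work. Tree aggregation is due to [DNPR10, CSS11], and its use with equalized noise for online learning to [AS17]. Private Gibbs and Langevin sampling appear in [GLL22, GTU23], and private gradient differences in [AFKT21, ZTC22]. Adaptive resampling is standard in particle filtering [DDJ12]. Negative regret pays for restarts in the bandit algorithm of [BLE17]. Lemma 3.5 uses the light lower tails of convex functions, as in [PV18].

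### 1.2 Preliminaries

**Assumptions and Notation.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, contains $0$, and has diameter at most $1$. Each $f(\cdot,z)$ is convex and $1$-Lipschitz on $\mathbb R^d$. Outside Section 4, it is also $\beta$-smooth on $\mathbb R^d$, where we round $\beta$ up to a positive integer. For diameter $R$ and Lipschitz constant $L$, multiply the regret bounds by $LR$ and replace $\beta$ by $1+\beta R/L$. Write
$$\widehat F_t(x)=\frac1n\sum_if(x,z_{i,t}),\qquad \widehat F_{s,t}=\sum_{s<r\le t}\widehat F_r,\qquad \mathrm{gap}_V(x)=V(x)-\min_{\mathbb R^d}V.$$

We take $0<\varepsilon\le1$, $0<\delta\le1/2$ and
$$\ell=\lceil C_0\log(2nmd\beta/\delta)\rceil,$$
where $C_0$ is a sufficiently large absolute constant, chosen last. The notation $\widetilde O$ hides powers of $\ell$. A probability is *negligible* if it is at most $e^{-\ell}$ times a fixed polynomial in $n,m,d,\beta,\ell$. By the choice of $C_0$, each such probability below is at most $\delta/(10m)$.

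**Differential Privacy.** A learner is *$(\varepsilon,\delta)$-user-level DP* if, for all arrays $\mathcal D=(z_{i,t})$ and $\mathcal D'$ differing in one row, and all events $E$,
$$\mathbb P_{\mathcal D}\big((x_1,\dots,x_m)\in E\big)\le e^\varepsilon\,\mathbb P_{\mathcal D'}\big((x_1,\dots,x_m)\in E\big)+\delta.$$
No distributional assumption is made for privacy.

### 1.3 Roadmap

Section 2 describes how the learner accesses the data. Section 3 gives the main algorithm and the lower bound, and Section 4 treats non-smooth losses. Full proofs are in the appendices.

## 2 Outlier removal for adaptive queries on drifting data

A *query* consists of maps $\phi_r:\mathcal Z\to\mathbb R^p$ for rounds $r$ already observed, a *declared variance* $v>0$, and a noise variance $\varsigma^2$. User $i$'s value is $q_i=\sum_r\phi_r(z_{i,r})$. The *ideal answer* is $\frac1n\sum_iq_i+\mathcal N(0,\varsigma^2I)$, and the *cost* is $v/\varsigma^2$. The query is *valid* if
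$$\sup_{r,z}\|\phi_r(z)\|^2\le v\qquad\text{and}\qquad\frac1n\sum_{i,r}\|\phi_r(z_{i,r})\|^2\le v.$$

**Algorithm 1: Filtered answers.** Draw $\zeta_0\sim\mathrm{Lap}(12/\varepsilon)$ once. For each query:

1. Set $\tau=4\ell\sqrt v$, $\ n_i=|\{i':\|q_i-q_{i'}\|\le2\tau\}|$, and $w_i=(2n_i/n-1)_+$.
2. If $\sum_i(1-w_i)+\mathrm{Lap}(24/\varepsilon)\ge n/4+\zeta_0$, halt and play $0$ in all remaining rounds.
3. Otherwise answer $\sum_iw_iq_i/\sum_iw_i+\mathcal N(0,\varsigma^2I)$, with $0/0=0$.

**Lemma 2.1 (Privacy and fidelity of Algorithm 1).** *Let $n\ge400\ell/\varepsilon$. Suppose a learner accesses the data only through queries. Suppose that, whatever the answers, it asks at most a fixed polynomial number of queries in $n,m,d,\beta,\ell$, of total cost at most $\varepsilon^2n^2/(10^6\ell^3)$.*

*(a) With filtered answers, the learner is $(\varepsilon,\delta)$-user-level DP.*

*(b) For independent $z_{i,t}\sim P_t$, the filtered and ideal runs can be coupled to agree, except when the ideal run asks an invalid query or a negligible event occurs.*

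The proof is in Appendix B. Privacy does not require validity. A sum of bounded terms over $m$ rounds has declared variance $O(m)$, whereas its worst-case squared sensitivity is of order $m^2$.

## 3 An optimal algorithm for smooth losses

We first fix the form of tree aggregation that we use. To *report* $y_0=0,y_1,y_2,\dots$ at noise level $\varsigma$, let $j^-$ be $j$ with its lowest nonzero binary digit removed. Query $y_j-y_{j^-}$ with noise variance $\varsigma^2/\ell$. Sum the answers along $j,j^-,\dots$, and add independent Gaussian noise to bring the variance to exactly $\varsigma^2$.

With ideal answers, the report is $y_j+\xi_j$, where $\xi_j\sim\mathcal N(0,\varsigma^2I)$ for every $j\ge0$. The sequence $(\xi_j)$ can be drawn in advance. Our sequences have at most $m$ steps, so each index lies in at most $\ell$ of the intervals $(j^-,j]$.

The fixed parameters are
$$S=100\ell+1,\qquad J=120d\ell,\qquad W=4\sqrt{\ell/d},$$
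$$\kappa=4m^2\ell\beta,\qquad M=\kappa d,\qquad h=\frac1{M^2\ell m^4S^2},\qquad N=\frac{\ell}{dh}.$$
At regularization scale $\mu\ge1$, we use
$$k=\frac d\mu,\qquad\sigma^2=\frac{\mu^2}{2d},\qquad\sigma_0=\frac1{240k\sqrt\ell},\qquad\eta=80k\ell,$$
$$\psi(x)=\frac\mu2\|x\|^2+\mu m^2\ell\,\mathrm{dist}(x,\mathcal X)^2.$$

**Algorithm 2: Private particles with adaptive resampling.** The input is a scale $\mu_0$, and the algorithm stops after round $m$.

For *epochs* $e=0,1,\dots$, set $\mu=2^e\mu_0$. Let $a=s_0$ be the number of rounds already played, and set the anchor $c_0=0$. For *stages* $j=0,\dots,J-1$:

1. **Anchor gradient.** Report $y_j=\nabla\widehat F_{a,s_j}(c_j)$ through $S$ independent trees at level $\sigma$, which are kept for the whole epoch. The declared variance of $y_j-y_{j^-}$ is
$$(s_j-s_{j^-})+\min\{4m,(j-j^-)^2B\},\qquad B=2500\beta\mu\ell.$$
Call the reports $\widehat y^1,\dots,\widehat y^S$.

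2. **Particles.** For each $\alpha\in[S]$, draw $u\sim\mathcal N(c_j,I/(2M))$ and repeat the following $N$ times. Query $\nabla\widehat F_{a,s_j}(u)-\nabla\widehat F_{a,s_j}(c_j)$ with declared variance $\min\{4m,B\}$ and noise variance $2/(hk^2)$. Then update
$$u\leftarrow u-hk\big(\nabla\psi(u)+\widehat y^\alpha+\text{answer}\big).$$
Let $x^\alpha$ be the final $u$.

3. **Play.** Through two new independent trees at level $\sigma_0$, report the vectors $Y_t\in\mathbb R^S$, $t\ge s_j$, given by
$$Y_t(\alpha)=\frac1n\sum_i\sum_{s_j<r\le t}\mathrm{clip}_{[-W,W]}\big(f(x^\alpha,z_{i,r})-f(x^1,z_{i,r})\big).$$
The declared variance is $SW^2$ times the number of rounds in the query. Call the reports $Y'_t$ and $Y''_t$. In round $t$, play
$$x_t=\Pi_{\mathcal X}\Big(\sum_\alpha\lambda_\alpha x^\alpha\Big),\qquad\lambda_\alpha\propto e^{-\eta Y''_{t-1}(\alpha)},\quad\sum_\alpha\lambda_\alpha=1.$$

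4. **Complete the stage** after the first round $t>s_j$ with $\mathrm{median}(Y'_t)-\min(Y'_t)\ge1/(2k)$. Set $s_{j+1}=t$, and let $c_{j+1}$ be a particle minimizing $Y'_t$.

**Theorem 3.1 (Privacy and regret).** *Let $n\ge400\ell/\varepsilon$ and*
$$\Gamma=\sqrt m+\frac{\sqrt{dm}}{\varepsilon n}+\min\Big\{\frac{\beta d^3}{\varepsilon^2n^2},\ \frac{d\sqrt m}{\varepsilon n}\Big\}.$$
*There is an $(\varepsilon,\delta)$-user-level DP learner with $\mathrm{Reg}=\widetilde O(\Gamma/m)$ for every $P_1,\dots,P_m$. It uses $\mathrm{poly}(n,m,d,\beta,\ell)$ loss and gradient evaluations, projections and arithmetic operations.*

For $d\le m$, the learner is Algorithm 2 with $\mu_0=\ell^9\Gamma$, answered by Algorithm 1. For $d>m$, noisy online gradient descent already meets the bound.

**Theorem 3.2 (Lower bound).** *Let $\delta\le\varepsilon/\sqrt{md}$. There is a problem with linear losses on which every $(\varepsilon,\delta)$-user-level DP learner has, for some $P_1,\dots,P_m$,*
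$$\mathrm{Reg}=\Omega\Big(\frac1{\sqrt m}+\min\Big\{1,\frac{\sqrt d}{\varepsilon n\sqrt m}\Big\}\Big).$$

The second term is essentially the i.i.d. lower bound of [LSA+21]. Appendix D gives a short proof valid for every $n$.

**Remark 3.3 (Number of users).** When $m\ge\beta^2d^4$, order $\sqrt d/\varepsilon$ users are necessary and sufficient, up to logarithms, to match non-private regret. The bound for noisy online gradient descent requires $\sqrt{dm}/\varepsilon$ users.

The analysis rests on two lemmas. Each function $V=\psi+\widehat F_{a,s}$ is $\mu$-strongly convex and $\kappa\mu$-smooth. For such a $V$ and $\xi\sim\mathcal N(0,\sigma^2I)$, define
$$Z_V(\xi)=\int e^{-kV(x)-k\langle\xi,x\rangle}dx,\qquad p_{V,\xi}(x)=\frac{e^{-kV(x)-k\langle\xi,x\rangle}}{Z_V(\xi)},$$
$$\nu_V=\mathbb E_\xi\,p_{V,\xi},\qquad\Phi(V)=-\frac1k\,\mathbb E_\xi\log\Big[\Big(\frac d{2\pi}\Big)^{d/2}Z_V(\xi)\Big].$$
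Step 2 approximately samples from $p_{V,\xi}$, where $\xi$ is the anchor noise.

**Lemma 3.4 (Perturbed Gibbs distributions).**

*(a) $\nu_V$ is $(d/2)$-strongly log-concave.*

*(b) $-\mu/4\le\Phi(V)-\min V\le\mu\ell/2$.*

*(c) For $G=\widehat F_{s,t}$, we have $\Phi(V+G)-\Phi(V)\ge-\frac1k\log\mathbb E_{\nu_V}e^{-kG}$.*

**Lemma 3.5 (Gain from separation).** *Let $\nu$ be a log-concave distribution and $G$ a convex function. Suppose that $0\le\Delta:=b_2-b_1\le1/k$ and*
$$\nu(G<b_1)\le\tfrac1{50},\qquad\nu(G\le b_2)\ge\tfrac25,\qquad\nu(G\ge b_2)\ge\tfrac25.\tag{2}$$
*Then $-\frac1k\log\mathbb E_\nu e^{-kG}\ge b_1+\Delta/5$.*

We take $b_1$ and $b_2$ to be the smallest and median particle losses in a stage. A completed stage has $\Delta\ge1/(4k)$, so its best particle beats the potential by $1/(20k)$. Hedging costs half of this, plus a term that sums to $\widetilde O(m/\mu_0)$ over the whole run. The remaining half, collected $J$ times, covers both this epoch and the next. The details are in Appendix C.

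## 4 Optimal dependence on users and rounds for non-smooth losses

The second argument of the minimum in Theorem 3.1 does not involve $\beta$. We can therefore smooth the losses at a very fine scale.

**Theorem 4.1 (Non-smooth losses).** *Suppose only that each $f(\cdot,z)$ is convex and $1$-Lipschitz on $\mathcal X$. Define $\ell$ with $\beta=m$, and let $n\ge400\ell/\varepsilon$. There is an $(\varepsilon,\delta)$-user-level DP learner with*
$$\mathrm{Reg}=\widetilde O\Big(\frac1{\sqrt m}+\frac d{\varepsilon n\sqrt m}\Big).$$
*It runs in polynomial time given a proximal oracle for the Lipschitz extensions of the losses.*

The construction also applies when only one round must be protected.

**Corollary 4.2 (Item-level privacy).** *There is an online learner that is $(\varepsilon,\delta)$-DP with respect to changing one loss and has expected total regret $\widetilde O(\sqrt m+d/\varepsilon)$ on every fixed sequence of $m$ convex $1$-Lipschitz losses.*

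**Remark 4.3 (Comparison).** The corresponding bound of [AKLT24] is $\widetilde O(\sqrt m+m^{1/3}\sqrt d/\varepsilon^{2/3})$. Their lower bound concerns a class of algorithms that rarely switch. Algorithm 2 lies outside that class, since its weights change in every round.

## 5 Conclusion

The $1/\sqrt m$ gain of user-level privacy requires neither a fixed distribution nor a single release. It holds for all convex Lipschitz losses under arbitrary drift, with optimal dimension dependence for smooth losses over long horizons.

Three questions remain. What is the correct power of $d$ for non-smooth losses and for short horizons? Can the running time be made nearly linear in $nm$? What is achievable when the drift reacts to the published models?

# Appendix

## A More Preliminaries

We use the following standard results.

**(F1) AboveThreshold [DR14].** For queries of sensitivity $3$, threshold noise $\mathrm{Lap}(12/\varepsilon)$ and query noise $\mathrm{Lap}(24/\varepsilon)$ make the first crossing time $(\varepsilon/2)$-DP.

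**(F2) Vector Bernstein inequality [Pin94].** If $X_r$ are independent centered Euclidean vectors with $\|X_r\|\le b$ and $\sum_r\mathbb E\|X_r\|^2\le v$, then
$$\mathbb P\Big(\Big\|\sum_rX_r\Big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2v+2bu/3}\Big).$$

**(F3) Log-concavity [Pré73, BGL14].** Marginals of log-concave functions are log-concave. Let $p\propto e^{-H}$, where $H$ is $\lambda$-strongly convex. Then:

- $p$ has covariance at most $I/\lambda$.
- Under $p$, a $1$-Lipschitz function deviates from its mean by more than $u$ with probability at most $2e^{-\lambda u^2/2}$.
- For smooth $H$, the diffusion $dX_t=-\nabla H(X_t)\,dt+\sqrt2\,dB_t$ preserves $p$ and contracts KL divergence to $p$ by the factor $e^{-2\lambda t}$.

**(F4) Discretization [Dal17].** Suppose $\nabla H$ is Lipschitz. Let $u_t$ be the Euler interpolation of this diffusion with step $h$ and the same Gaussian initial law. By Girsanov's theorem, the KL divergence of its path law from that of the diffusion on $[0,T]$ is at most
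$$\frac14\int_0^T\mathbb E\|\nabla H(u_t)-\nabla H(u_{h\lfloor t/h\rfloor})\|^2\,dt.$$

**(F5) Hedge [CL06].** Suppose each round's expert losses lie in an interval of length $W$. Over $T$ rounds, exponential weights with prior $\lambda^0$ and rate $\eta$ has regret at most $\eta^{-1}\log(1/\lambda^0_\alpha)+\eta W^2T/8$ against expert $\alpha$.

**(F6) Smoothness.** If $g$ is convex and $\beta$-smooth on $\mathbb R^d$, then
$$\|\nabla g(x)-\nabla g(y)\|^2\le2\beta\big(g(x)-g(y)-\langle\nabla g(y),x-y\rangle\big).$$

## B Proof of Lemma 2.1

**Sensitivity.** Fix a query and two arrays differing in user $1$. Primes refer to the second array. For $i\ne1$, we have $|w_i-w_i'|\le2/n$. Hence the *score* $\sum_i(1-w_i)$ has sensitivity at most $3$.

Suppose both scores are at most $n/2$. Then $\sum_{i\ne1}\min(w_i,w_i')\ge n/2-3>0$, so some unchanged user has positive weight in both arrays. Call that user's value $o$.

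Two users with positive weight in one array are both within $2\tau$ of a common user. Therefore every positively weighted value, in either array, is within $4\tau$ of $o$. It follows that
$$\Big\|\sum_iw_i(q_i-o)-\sum_iw_i'(q_i'-o)\Big\|\le16\tau.$$
The total weights are at least $n/2$ and differ by at most $3$. So the weighted means differ by at most
$$\frac{16\tau+3\cdot4\tau}{n/2}=\frac{224\ell\sqrt v}{n}.\tag{3}$$

**Privacy.** Fix the learner's own randomness. A transcript, consisting of the answers and the halting position, then determines the queries and the outputs. Its density is the probability of its pass/halt pattern multiplied by the Gaussian densities of its answers. By (F1), the first factor changes by at most $e^{\varepsilon/2}$ between the two arrays.

Consider a run on the first array. Except with negligible probability, every Laplace variable has absolute value at most $n/16$. In that case every answered query has score at most $3n/8$ on this array and at most $n/2$ on its neighbor, so (3) applies.

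Let $D$ be the difference of weighted means for an answered query, and let $\zeta$ be its Gaussian noise. The log-ratio of the Gaussian factors is
$$\sum\frac{\langle D,\zeta\rangle+\|D\|^2/2}{\varsigma^2}.$$
Replace $D$ by $0$ whenever it violates (3). The resulting vectors are predictable, and the cost bound gives $\sum\|D\|^2/\varsigma^2\le\omega^2:=\varepsilon^2/(16\ell)$ on every run. By the Gaussian exponential supermartingale, the modified sum exceeds $\omega^2/2+\omega\sqrt{2\ell}<\varepsilon/2$ with probability at most $e^{-\ell}$.

The total log-likelihood ratio is thus at most $\varepsilon$ with probability at least $1-\delta$. This proves (a).

**Fidelity.** Permute each column of the array independently and uniformly. This preserves the law of the data, and it changes neither the ideal run nor the validity of its queries.

Condition on the unpermuted array and on all randomness of the ideal run. The queries are now fixed. A given user's entries are independent across rounds, each uniform over its column.

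For a valid query, apply (F2) with $b=2\sqrt v$. It shows that $q_i$ is within $\tau$ of the mean over users, except with probability $2e^{-\ell}$. Take a union bound over users and queries. All weights then equal $1$, and every test passes provided the Laplace variables are at most $n/16$ in absolute value. Using the same Gaussian noise in both runs proves (b). ∎

## C Proof of Theorem 3.1

### C.1 The two main lemmas

**Proof of Lemma 3.4.** (a) Write $\nu_V(x)=e^{-kV(x)}g(x)$, where $g(x)=\mathbb E_\xi[e^{-k\langle\xi,x\rangle}/Z_V(\xi)]$. The Hessian $\nabla^2\log g(x)$ is $k^2$ times the covariance of the distribution on $\xi$ with density proportional to
$$\exp\Big(-\frac{\|\xi\|^2}{2\sigma^2}-k\langle\xi,x\rangle-\log Z_V(\xi)\Big).$$
Since $\log Z_V$ is convex, (F3) gives $\nabla^2\log g\preceq k^2\sigma^2I=(d/2)I$. The function $kV$ is $d$-strongly convex, so (a) follows.

(b) Put $U=V+\langle\xi,\cdot\rangle$. Comparing with Gaussian integrals centered at the minimizer of $U$,
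$$\min U\le-\frac1k\log\Big[\Big(\frac d{2\pi}\Big)^{d/2}Z_V(\xi)\Big]\le\min U+\frac\mu2\log\kappa.$$
If $x_V$ minimizes $V$, then
$$-\frac{\|\xi\|^2}{2\mu}\le\min U-\min V-\langle\xi,x_V\rangle\le0.$$
Take expectations, using $\mathbb E\|\xi\|^2=\mu^2/2$ and $\log\kappa\le\ell$.

(c) The left side equals $-\frac1k\mathbb E_\xi\log\mathbb E_{p_{V,\xi}}e^{-kG}$. Apply Jensen's inequality. ∎

**Proof of Lemma 3.5.** By (F3), the function $b\mapsto\nu(G\le b)$ is log-concave. It is at most $1/50$ to the left of $b_1$, and at least $2/5$ at $b_2$. Hence, for $u>0$,
$$\nu(G\le b_1-u)\le\tfrac1{50}\,20^{-u/\Delta},$$
where the right side is read as $0$ when $\Delta=0$. Using $k\Delta\le1$,
$$\begin{aligned}\mathbb E_\nu e^{-k(G-b_1)}&\le1-\tfrac25(1-e^{-k\Delta})+\int_0^\infty ke^{ku}\,\nu(G\le b_1-u)\,du\\&\le1-\frac{k\Delta}4+\frac{k\Delta}{50(\log20-1)}\ \le\ e^{-k\Delta/5}.\end{aligned}$$
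∎

### C.2 The sampler

Let $U=V+\langle\xi,\cdot\rangle$ and $H=k\,\mathrm{gap}_U$. Strong convexity gives
$$\mathrm{gap}_V(x)\le\mathrm{gap}_U(x)+\|\xi\|\sqrt{2\,\mathrm{gap}_V(x)/\mu},$$
and the same holds with $U$ and $V$ exchanged. Thus, if $\|\xi\|^2\le3\ell\mu^2$,
$$\mathrm{gap}_V\le2\,\mathrm{gap}_U+6\mu\ell,\qquad\mathrm{gap}_U\le2\,\mathrm{gap}_V+6\mu\ell.\tag{4}$$

Let $x_U$ minimize $U$. Convexity gives $H(x)/2\ge H((x+x_U)/2)$, so $\int e^{-H/2}\le2^d\int e^{-H}$. By Markov's inequality,
$$p_{V,\xi}(H>b)\le2^de^{-b/2}.\tag{5}$$

With ideal answers, Step 2 is exactly the recursion $u\leftarrow u-h\nabla H(u)+\mathcal N(0,2hI)$, where $V=\psi+\widehat F_{a,s_j}$ and $\xi=\widehat y^\alpha-y_j$.

**Lemma C.1.** *Suppose $\|\xi\|^2\le3\ell\mu^2$ and the anchor satisfies $\mathrm{gap}_V(c)\le15\mu\ell$. The recursion can be coupled with $X\sim p_{V,\xi}$ so that its last iterate equals $X$ and every iterate has $\mathrm{gap}_V\le306\mu\ell$, except with probability $1/(m^2S)$ plus a negligible amount.*

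*Proof.* The function $H$ is $d$-strongly convex and $M$-smooth, and (4) gives $H(c)\le36d\ell$. Smoothness and $\|\nabla H(c)\|^2\le2MH(c)$ imply
$$H(x)\le2H(c)+M\|x-c\|^2.$$
Also $p_{V,\xi}\ge(d/2\pi)^{d/2}e^{-H}$. The initial density is therefore at most
$$(2\kappa)^{d/2}e^{2H(c)}\,p_{V,\xi}\le e^{73d\ell}\,p_{V,\xi}.$$

The continuous diffusion preserves this domination. By (5), it satisfies $H\le150d\ell$ at all $N+1$ grid times, except with negligible probability. By (4), $\mathrm{gap}_V\le306\mu\ell$ at those times.

At time $Nh=\ell/d$, its KL divergence from $p_{V,\xi}$ is at most $73d\ell e^{-2\ell}$ by (F3). By Pinsker's inequality, the total variation distance is negligible.

It remains to discretize. The gradient step is non-expansive and fixes $x_U$, so every discrete iterate satisfies
$$\mathbb E\|u-x_U\|^2\le72\ell+1+2dNh\le75\ell.$$
By (F4), the KL divergence between the path laws is at most
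$$\frac14M^2\,\frac\ell d\,\big(75\ell M^2h^2+2dh\big)\le M^2\ell h=\frac1{m^4S^2}.$$
Pinsker's inequality and maximal coupling finish the proof. ∎

### C.3 The ideal run

**Proposition C.2.** *Fix any data array and any $x^*\in\mathcal X$, and let $\mu_0\ge16\sqrt{d\ell}$. Run Algorithm 2 with ideal answers. With probability at least $1-2/m$, all its queries are valid. Moreover,*
$$\mathbb E\sum_t\widehat F_t(x_t)-\widehat F_{0,m}(x^*)\le\mu_0\ell+\frac{160\ell^2m}{\mu_0}+O(1).$$

*Proof.* **Step 1: Particles drawn in advance.** The stopping times depend on the anchor noise, so we control all possible stages at once.

Draw the anchor noises $\xi^\alpha_{e,j}$ in advance. For each $\iota=(e,j,a,s)\in\{0,\dots,m\}^4$ with $a\le s$, let $V=\psi+\widehat F_{a,s}$ at scale $\mu=2^e\mu_0$. Draw $X^\alpha_\iota\sim p_{V,\xi^\alpha_{e,j}}$, independently given the noises. The $S$ trees are independent, so for each fixed $\iota$ the points $X^1_\iota,\dots,X^S_\iota$ are i.i.d. from $\nu_V$.

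Except with negligible probability, the following hold for every $\iota$.

- **(E1)** For all $\alpha$, $\|\xi^\alpha_{e,j}\|^2\le3\ell\mu^2$ and $\mathrm{gap}_V(X_\iota^\alpha)\le14\mu\ell$. This uses Gaussian concentration, (5) with $b=4d\ell$, and (4).
- **(E2)** For all $\alpha,\alpha'$ and all $nm$ samples $z$, $\ |f(X_\iota^\alpha,z)-f(X_\iota^{\alpha'},z)|\le W$. This uses Lemma 3.4(a) and (F3).
- **(E3)** For every $t\ge s$ and $G=\widehat F_{s,t}$, the minimum $b_1$ and median $b_2$ of the values $G(X_\iota^\alpha)$ satisfy (2) with $\nu=\nu_V$. The first condition fails with probability at most $(49/50)^S$. Each of the others fails with probability at most $e^{-S/50}$, by Hoeffding's inequality.

Gaussian tails also give, except with negligible probability:

- **(E4)** Every coordinate of every report $Y'_t$ has error at most $1/(120k)$.

The run visits each $\iota$ at most once. Given the anchor noises and the past, the points at a newly visited $\iota$ still have their original conditional law. Whenever the hypotheses of Lemma C.1 hold, we couple the computed particles to these points. There are at most $mS$ particles in the run. So, with probability at least $1-2/m$, (E1)–(E4) hold and no attempted coupling fails.

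The noise in $Y''$ affects only the weights $\lambda$. It is independent of this good event and of all particles, queries and stopping times. Condition on all the other randomness, and assume the good event.

**Step 2: One stage.** We show by induction that each stage starts with $\mathrm{gap}_V(c_j)\le15\mu\ell$, so that its coupling is attempted. At the start of an epoch, this gap is $0$.

Consider a stage covering $(s,t]$, and put $G=\widehat F_{s,t}$. By (E2), no clipping occurs, and each round changes the difference between the median and minimum cumulative losses by at most $W$. Since $\mu\ge16\sqrt{d\ell}$, we have $W\le1/(4k)$.

The stopping rule and (E4) therefore give $\Delta=b_2-b_1\le1/k$. If the stage is completed, they also give $\Delta\ge1/(4k)$. By (E3) and Lemmas 3.4(c) and 3.5,
$$b_1\le\Phi(V+G)-\Phi(V)-\Delta/5.\tag{6}$$

The next anchor is a particle with $G(c_{j+1})\le b_1+1/(60k)$. Combining (E1), (6) and Lemma 3.4(b),
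$$\mathrm{gap}_{V+G}(c_{j+1})\le14\mu\ell+\frac{\mu\ell}2+\frac\mu4+\frac\mu{60}\le15\mu\ell.$$
This completes the induction.

**Step 3: Hedging.** The expected weights in a round depend only on the marginal law of that round's noise. As in [AS17], we may therefore compute the expected weighted particle loss using a single $\zeta\sim\mathcal N(0,\sigma_0^2I_S)$ for the whole stage.

This is Hedge with prior proportional to $e^{-\eta\zeta_\alpha}$. By (F5), its expected loss is at most
$$b_1+\frac{\log S}\eta+2\sigma_0\sqrt{2\log S}+\frac{\eta W^2(t-s)}8\ \le\ b_1+\frac1{40k}+\frac{160\ell^2(t-s)}\mu.\tag{7}$$

Projection costs little. If a particle $x$ has distance $D$ from $\mathcal X$, then (E1) gives
$$14\mu\ell\ge V(x)-V(\Pi_{\mathcal X}x)\ge\mu m^2\ell D^2-mD.$$
Hence $D=O(1/m)$. By convexity and Lipschitz continuity, the played points lose at most $O(1)$ more than the weighted particles over the whole run.

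**Step 4: Summing over epochs.** Set aside the last term of (7), whose total is at most $160\ell^2m/\mu_0$. By (6), a completed stage then costs at most its potential increment *minus* $\mu/(40d)$. The single incomplete stage, if there is one, costs at most its increment plus $\mu/(40d)$.

Over an epoch covering $(a,t]$, the increments telescope. Lemma 3.4(b), $\min\psi=0$ and $\psi(x^*)\le\mu/2$ bound their sum by
$$\widehat F_{a,t}(x^*)+\frac{3\mu}4+\frac{\mu\ell}2.$$
Every epoch thus contributes at most $\mu\ell$ to the regret. A completed epoch contributes at most
$$\mu\ell-\frac{J\mu}{40d}=-2\mu\ell.$$

If there are several epochs, the penultimate one cancels the contribution of the last, and all earlier contributions are negative. If there is only one, it contributes at most $\mu_0\ell$. Outside the good event the regret is at most $m$, which adds $O(1)$ in expectation. This proves the regret bound.

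**Step 5: Validity.** The loss queries are valid because of clipping. For the gradient queries, each summand has squared norm at most $4$, and each declared variance is at least $4$. It remains to bound their second moments.

Within an epoch, define the pseudometrics
$$\rho_s(x,y)^2=\frac1n\sum_i\sum_{a<r\le s}\|\nabla f(x,z_{i,r})-\nabla f(y,z_{i,r})\|^2.$$
They increase with $s$, and $\rho_s^2\le4m$.

Let $x_V$ minimize $V=\psi+\widehat F_{a,s}$. Sum (F6) over the samples, and use convexity of $\psi$ together with $\nabla V(x_V)=0$. This gives
$$\rho_s(x,x_V)^2\le2\beta\,\mathrm{gap}_V(x).$$
Consequently, any two points with $\mathrm{gap}_V\le306\mu\ell$ satisfy $\rho_s(x,y)^2\le B$. By Lemma C.1, the sampler's queries are valid.

Both $c_b$ and $c_{b+1}$ satisfy this gap bound for the function $V$ of stage $b$. Hence
$$\rho_{s_{j^-}}(c_j,c_{j^-})\le\sum_{b=j^-}^{j-1}\rho_{s_b}(c_{b+1},c_b)\le(j-j^-)\sqrt B.$$
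The query $y_j-y_{j^-}$ consists of these gradient differences up to round $s_{j^-}$, followed by $s_j-s_{j^-}$ gradients of norm at most $1$. It is therefore valid. ∎

### C.4 Query cost and completion of the proof

Suppose $d\le m$, and take $\mu_0=\ell^9\Gamma\ge16\sqrt{d\ell}$. Whatever the answers, there are at most $mS(N+1)+2m$ queries. This gives the running time. The costs within one epoch are as follows.

*Anchor queries.* Since $\sum_{j\le J}(j-j^-)^2\le2J^2$, their cost is at most
$$\frac{S\ell}{\sigma^2}\big(\ell m+\min\{4Jm,\,2J^2B\}\big).$$

*Sampler queries.* Their cost is at most
$$JSN\,\frac{hk^2}2\min\{4m,B\}=O\Big(\frac{\ell^3d^2}{\mu^2}\min\{m,\beta\mu\ell\}\Big).$$

*Loss queries.* Their cost is at most
$$\frac{2SW^2\ell^2m}{\sigma_0^2}=O\Big(\frac{\ell^5dm}{\mu^2}\Big).$$

Together, these are at most an absolute constant times
$$\ell^5\Big(\frac{dm}{\mu^2}+\min\Big\{\frac{d^2m}{\mu^2},\frac{\beta d^3}\mu\Big\}\Big).$$
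This expression at least halves when $\mu$ doubles. The total cost is therefore $O(\varepsilon^2n^2/\ell^4)$, which meets the requirement of Lemma 2.1 for large $C_0$. Privacy follows.

By Lemma 2.1(b) and Proposition C.2, the filtered and ideal runs differ with probability $O(1/m)$. Let $x^*$ minimize $\sum_tF_t$ over $\mathcal X$. Since $x_t$ is independent of the samples of round $t$,
$$m\,\mathrm{Reg}=\mathbb E\sum_t\big(\widehat F_t(x_t)-\widehat F_t(x^*)\big)\le\mu_0\ell+\frac{160\ell^2m}{\mu_0}+O(1)=\widetilde O(\Gamma).$$

Now suppose $d>m$. Each round's mean gradient has user-level sensitivity $2/n$. Gaussian noise of variance $O(m\ell/(\varepsilon n)^2)$ therefore makes projected online gradient descent private. Its total regret is $\widetilde O(\sqrt m(1+\chi))$, where $\chi=\sqrt{dm}/(\varepsilon n)$. Because $d>m$,
$$\sqrt m\,\chi\le\frac{d\sqrt m}{\varepsilon n}\qquad\text{and}\qquad\sqrt m\,\chi\le\sqrt m(1+\chi^2)\le\sqrt m+\frac{d^3}{\varepsilon^2n^2}.$$
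The total regret is again $\widetilde O(\Gamma)$. ∎

## D Proof of Theorem 3.2

Take $\mathcal X=[-\frac1{2\sqrt d},\frac1{2\sqrt d}]^d$, samples $z\in\{\pm1\}^d$, and $f(x,z)=-\langle x,z\rangle/\sqrt d$.

For the first term, let $P_t$ be a point mass at $\pm(1,\dots,1)$, with independent uniform signs. The learner's expected loss is $0$, while the best fixed point has expected total loss $-\Omega(\sqrt m)$.

For the second term, we use fingerprinting with a Beta prior, as in [SU17]. Fix $b\ge1$, and draw the coordinates of $\theta\in[-1,1]^d$ independently with density proportional to $(1-\theta_j^2)^{b-1}$. Let every $P_t$ be the product distribution with mean $\theta$. With $y=\frac{2\sqrt d}m\sum_tx_t\in[-1,1]^d$,
$$\mathbb E_\theta\mathrm{Reg}=\frac1{2d}\,\mathbb E\big(\|\theta\|_1-\langle y,\theta\rangle\big).$$
We have $\mathbb E\theta_j^2=1/(2b+1)$ and $\mathbb E\theta_j^4\le3(\mathbb E\theta_j^2)^2$. Hölder's inequality gives $\mathbb E|\theta_j|\ge1/(3\sqrt b)$.

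The posterior mean of $\theta$ is $\sum_{i,t}z_{i,t}/(nm+2b)$. Setting $A_i=\langle y,\sum_t(z_{i,t}-\theta)\rangle$, we obtain
$$2b\,\mathbb E\langle y,\theta\rangle=\sum_i\mathbb EA_i.$$

Define $A_i'$ in the same way, but compute $y$ after replacing user $i$ by a conditionally independent copy. Then $\mathbb EA_i'=0$ and $\mathbb E(A_i')^2\le md$, while $|A_i|,|A_i'|\le2md$. Applying DP to the positive and negative parts gives
$$\mathbb EA_i\le\sinh(\varepsilon)\,\mathbb E|A_i'|+4md\delta\le6\varepsilon\sqrt{md}.$$
It follows that
$$\mathbb E_\theta\mathrm{Reg}\ge\frac12\Big(\frac1{3\sqrt b}-\frac{3\varepsilon n\sqrt{m/d}}b\Big).$$
For $\sqrt b=\max\{1,18\varepsilon n\sqrt{m/d}\}$, this is at least $1/(12\sqrt b)$. The larger of the two lower bounds is at least half their sum. ∎

## E Proofs of Results in Section 4

**Proof of Theorem 4.1.** Extend each loss to $\mathbb R^d$ and take its Moreau envelope:
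$$\bar f(x,z)=\min_{y\in\mathcal X}\{f(y,z)+\|x-y\|\},\qquad\tilde f(x,z)=\min_{y\in\mathbb R^d}\Big\{\bar f(y,z)+\frac m2\|x-y\|^2\Big\}.$$
The function $\tilde f(\cdot,z)$ is convex, $1$-Lipschitz and $m$-smooth. On $\mathcal X$, it is within $1/(2m)$ of $f(\cdot,z)$. Apply Theorem 3.1 to $\tilde f$, and bound the minimum by its second argument. ∎

**Proof of Corollary 4.2.** Smooth the losses as above. Run Algorithm 2 with $n=1$, ideal answers, and $\mu_0=\ell^9(\sqrt m+d/\varepsilon)$. Proposition C.2 gives the regret bound.

On any transcript, a fixed round belongs to one epoch. It enters at most $JS$ anchor queries and $JSN$ sampler queries, each with sensitivity at most $4$. It also enters at most $2\ell$ loss queries, each with sensitivity at most $2\sqrt S\,W$. The squared sensitivities divided by the noise variances sum to at most
$$\frac{16JS\ell}{\sigma^2}+8JSNhk^2+\frac{8\ell^2SW^2}{\sigma_0^2}=O\Big(\frac{\ell^5d^2}{\mu_0^2}\Big)\le\frac{\varepsilon^2}{16\ell}.$$
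The Gaussian likelihood-ratio argument of Appendix B now gives $(\varepsilon,\delta)$-DP. ∎

## F Limitations

The regret bounds assume that the distributions are fixed in advance, that samples are independent, and that all users share the same distribution within a round. Privacy needs none of these assumptions. The running time is a polynomial of large degree, and we have not optimized the constants or logarithmic factors.
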